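# Learning Rational Expectations with No Regrets: Global Convergence and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

I ask whether agents can learn rational expectations in an unknown economy that responds to their expectations, and how long this takes. The economy is a nonlinear Markov law on a compact state space, and agents forecast recursive objects such as continuation values. I construct a no-regret rule that needs to know only a modulus of continuity of this law. From every initial state, its expectations approach the true conditional expectations in time average, and the economy approaches the set of rational-expectations equilibria. No E-stability, determinacy or mixing is assumed.

I then find the optimal speed. In finite-dimensional economies that are $L$-Lipschitz in the state, with $L>1$, the error after $T$ periods is $O(1/\ln T)$, and no rule can guarantee a faster rate. In a permanent income model with discount factor $\beta$ and $d\ge4$ state variables, the optimal error is $\beta d\ln L/\ln T$ up to absolute constants, and the optimal cumulative regret has order $T/(\ln T)^2$. Polynomial rates are attainable if $L\le1$, or if the object being forecast does not involve future expectations.

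## 1 Introduction

The usual defence of rational expectations is that agents would eventually learn them. The difficulty is that the economy responds to what agents believe, and that what a forward-looking agent should believe today depends on what she will believe tomorrow. The standard learning rules overcome this feedback only under stability conditions.

Edhan [5] proposed to base learning on regret, measured inside the agent's own dynamic programme. His aim was to answer the call of Williams [19] for learning in structural models. In his framework Nature chooses the observables, and regret compares the subjective values that different models promise. This leaves open whether expectations become correct once they feed back into the economy. Indeed, his central limit theorem for consumption assumes both that learning succeeds and that it succeeds quickly.

I show that success can be guaranteed in great generality, and that speed cannot. There are three contributions.

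1. **Global learnability.** For any countable union of equicontinuous families of economies, one rule learns rational expectations in all of them, from every initial state. This covers, for example, all Hölder-continuous economies at once. Regret is sublinear even against an agent who knows the truth.

2. **The optimal rate.** In finite-dimensional Lipschitz economies the error falls as $1/\ln T$. A matching lower bound holds for every rule, Bayesian or not, deterministic or randomised.

3. **Consumption.** In the permanent income model, Hall's [11] martingale property can be restored in time average. However, no rule can guarantee the "tempered learning" assumed in [5] once income responds to expectations.

My agent is an anticipated-utility maximiser in the sense of Kreps [14]. She weights structural models by their past performance, and solves for an equilibrium of the economy she currently believes in. She cannot simply evaluate this solution at the observed state, because continuous equilibrium functions need not exist (see Santos [18]). She evaluates it at a *shadow state*, which follows her model and is tied to the observed state by optimal transport. At random dates she starts afresh.

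The logarithm comes from the drift between the two states. After $T$ periods her model is accurate to a power of $1/T$. An error of that size can be multiplied by $L$ in each period, so it becomes visible within order $\ln T/\ln L$ periods. Expectations must then be revised. The lower bound shows that no rule escapes this mechanism.

The paper relates to three lines of work. The first studies particular learning rules in macroeconomics. Least squares and its nonparametric relatives converge under E-stability or similar conditions (Marcet and Sargent [15], Chen and White [3], Evans and Honkapohja [6]), and may otherwise diverge (Grandmont [10]). Christiano, Eichenbaum and Johannsen [4] characterise the speed of learning in a large class of models and show that it can be very low. My lower bound applies to all rules.

The second line obtains global results from specially designed rules. The closest predecessor of my first theorem is Norman [16]. He adapts the hypothesis testing of Foster and Young [9] to macroeconomics, and gives conditions under which agents spend most of the time near a rational-expectations equilibrium. Kakade and Foster [12] and Foster and Hart [8] use calibration to find fixed points of unknown continuous maps. Perdomo [17] and Farina and Perdomo [7] give polynomial guarantees for forecasts that influence outcomes, relative to a fixed class of tests or predictors. My benchmark is the true conditional expectation of a target that contains the learner's own next forecast. To my knowledge, neither a general rate nor a lower bound over all rules was known for this problem.

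The third line supplies tools. Exponential weights are classical [2], and [5] applies them to finite approximations of a model space. The shadow state is a relative of the guide of Krasovskii and Subbotin [13] in differential games, and of its stochastic version in Averboukh [1]. Here the law of motion is unknown, and the guide must have nearly the right conditional distribution as well as stay close to the state. I use none of the theorems of [5].

## 2 Framework

### 2.1 The Macroeconomic Agent

As in [5], a price-taking agent observes an aggregate state $y_t\in Y$ and chooses $x_t\in\Gamma(x_{t-1},y_t)\subseteq X$. She receives $u(x_{t-1},x_t,y_t)$ and discounts by $\beta\in(0,1)$.

The future matters to her through a function $e_t(x)$, the value she expects from entering tomorrow with $x$. Her value function today is $\psi(y_t,e_t)$, where

$$
\psi(y,e)(x_-)=\max_{x\in\Gamma(x_-,y)}\{u(x_-,x,y)+\beta e(x)\}.\tag{1}
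$$

She chooses a maximiser. Her expectations are rational if

$$
e_t=\mathbb E_t\,\psi(y_{t+1},e_{t+1}),\tag{2}
$$

where $\mathbb E_t$ is the true conditional expectation.

### 2.2 The Recursive Framework

Only the form of (2) matters for my results. I therefore allow any set $E$ of expectations and any known recursion $\psi:Y\times E\to E$, subject to the assumptions of Section 2.4.

An *economy* is a continuous map $P:Y\times E\to\mathcal P(Y)$, where $\mathcal P(Y)$ is the set of probability measures on $Y$. It gives the law of tomorrow's state as a function of today's state and expectation. It summarises technology, policy, aggregation and market clearing, and it is unknown to the agents.

A *learning rule* chooses $e_t$ as a measurable function of $y_1,\dots,y_t$ and of independent public coins $\omega_1,\dots,\omega_t$. These variables generate $\mathcal F_t$, and $\mathbb E_t$ is expectation given $\mathcal F_t$. Given $\mathcal F_t$,

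$$
y_{t+1}\sim P(y_t,e_t).\tag{3}
$$

The economy runs once and is never restarted. I measure the failure of (2) by the *expectations gap* and its root mean square,

$$
\Delta_t=\big\|e_t-\mathbb E_t\psi(y_{t+1},e_{t+1})\big\|,\qquad
G_T=\Big(\frac1T\sum_{t=1}^T\mathbb E\Delta_t^2\Big)^{1/2}.
$$

The operator $\mathbb E_t$ is that of an observer who knows $P$, the rule and the whole history. In particular, it accounts for future learning.

**Example 1.** Suppose prices satisfy $p_t=g(y_t,p^e_{t+1})$ for an unknown map $g$. Record $p_t$ as a coordinate $p(y_{t+1})$ of the next state. Let $e=(e^1,e^2)$, with $p^e_{t+1}=e^2_t$, and put $\psi(y,e)=(p(y),e^1)$. In the maximum norm,

$$
\|p^e_{t+1}-\mathbb E_tp_{t+1}\|\le\Delta_t+\mathbb E_t\Delta_{t+1}.
$$

The framework thus includes the usual temporary-equilibrium models with predetermined variables.

### 2.3 Regret

Consider the agent of Section 2.1. Her regret $r_t$ is the essential supremum, over feasible adapted plans $x'$ with $x'_{t-1}=x_{t-1}$, of

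$$
\mathbb E_t\sum_{s\ge t}\beta^{s-t}\big[u(x'_{s-1},x'_s,y_s)-u(x_{s-1},x_s,y_s)\big].
$$

This is what she would gain by knowing the truth from date $t$ onwards, taking the aggregate process as given. Let $R_T=\sum_{t\le T}\mathbb Er_t$.

**Proposition 1.** *Under every rule,*

$$
R_T\le\frac{2\beta}{1-\beta}\,TG_T+\frac{2\beta^2}{(1-\beta)^2}.
$$

### 2.4 Technical Assumptions

The set $Y$ is a compact metric space, with distance written $|y-y'|$. The set $E$ is a compact convex subset of a Banach space. Both have diameter at most one, so $\Delta_t\le1$. The recursion $\psi$ is continuous. Its *forward-looking weight* is

$$
B=\sup_{y,e,e'}\|\psi(y,e)-\psi(y,e')\|.
$$

I give $\mathcal P(Y)$ the Wasserstein distance $W$, the least expected distance under a coupling. It metrises weak convergence, so deterministic laws of motion are allowed.

For (1), I assume that $X$ is compact metric, that $u$ is continuous with values in $[0,1-\beta]$, and that $\Gamma$ is continuous with nonempty compact values. A suitable $E$ then exists. Indeed, $C\mapsto\overline{\operatorname{conv}}\,\psi(Y\times C)$ is a $\beta$-contraction, in the Hausdorff metric, on the nonempty compact convex sets of continuous functions $X\to[0,1]$. Take $E$ to be its fixed point.

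For rates I use the *finite-dimensional case*. Here $Y\subset\mathbb R^d$ and $E\subset\mathbb R^n$ carry the maximum norm, and $\psi$ is Lipschitz in $y$, uniformly in $e$. The class $\Theta(L,K)$ consists of all economies with

$$
W\big(P(y,e),P(y',e')\big)\le L|y-y'|+K\|e-e'\|.
$$

Thus $L$ bounds the expansion of the state when expectations are held fixed. The constant $K$ bounds the feedback from expectations, and may be arbitrarily large.

## 3 Rational Expectations with No Regrets

My first result is that rational expectations are globally learnable.

**Theorem 1.** *Let $\Theta$ be a countable union of equicontinuous families of economies. There is a learning rule under which $G_T\to0$ for every $P\in\Theta$. The convergence is uniform over initial states and over each of the families.*

By Proposition 1, this rule has $R_T=o(T)$. It also leads to equilibrium.

Call a law of $(y_j,e_j)_{j\ge0}$ with a deterministic starting point a *rational-expectations equilibrium* if it satisfies (2) and (3) in its natural filtration. Sunspots are permitted. Let $\mathcal R$ be the set of these laws, and let $\mu_t$ be the conditional law of $(y_{t+j},e_{t+j})_{j\ge0}$ given $\mathcal F_t$. Fix any metric for weak convergence that is bounded by one.

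**Corollary 1.** *Under the rule of Theorem 1, for every $P\in\Theta$, the set $\mathcal R$ is nonempty and*

$$
\frac1T\sum_{t\le T}\mathbb E\operatorname{dist}(\mu_t,\mathcal R)\to0.
$$

*If each initial state $y$ has exactly one equilibrium initial expectation $e^*(y)$, then also $\frac1T\sum_{t\le T}\mathbb E\|e_t-e^*(y_t)\|\to0$.*

The next two theorems determine the speed of learning.

**Theorem 2.** *In the finite-dimensional case, for each $L>1$ and $K\ge0$ there is a rule with*

$$
\limsup_{T\to\infty}\ \ln T\sup_{P\in\Theta(L,K),\,y_1}G_T\ \le\ 80\,B\,(d+n)\ln L.
$$

*If $L\le1$ or $B=0$, there is a rule with $\sup_{P,y_1}G_T=O\big(T^{-1/(40(d+n))}\big)$.*

For the lower bound, let $E=[-\frac12,\frac12]$, and let one coordinate $i(y)\in E$ of the state be income. Consider the permanent income recursion

$$
\psi(y,e)=(1-\beta)\,i(y)+\beta e.\tag{4}
$$

**Theorem 3.** *Let $d\ge4$, $L>1$ and $\beta\in(0,1)$. For the recursion (4), there are a state space $Y\subset\mathbb R^d$, an initial state and a prior on $\Theta(L,1)$ with the following property. For every learning rule and almost every economy under the prior,*

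$$
\liminf_{T\to\infty}\frac{\ln T}{T}\sum_{t\le T}\Delta_t\ \ge\ \frac{\beta d\ln L}{200}\qquad\text{almost surely.}
$$

*In particular, $\liminf_T G_T\ln T\ge\beta d\ln L/200$ in these economies.*

Here $n=1$ and $B=\beta$. On this state space the two theorems therefore give

$$
\frac{\beta d\ln L}{200}\ \le\ \inf_{\text{rules}}\ \limsup_{T\to\infty}\ \ln T\sup_{P\in\Theta(L,1),\,y_1}G_T\ \le\ 100\,\beta d\ln L.
$$

As $\varepsilon\to0$, the time needed to guarantee a gap of $\varepsilon$ is $L^{c\beta d/\varepsilon}$, with $c$ between two positive absolute constants.

Theorems 1 and 2 both follow from one finite-horizon bound. A *modulus* is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes at zero. For an equicontinuous family $\Theta$, compactness provides moduli $w$ and $v\le1$ such that, for all $\theta\in\Theta$,

$$
W\big(\theta(y,e),\theta(y',e)\big)\le w(|y-y'|),\qquad
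\|\psi(y,e)-\psi(y',e)\|\le v(|y-y'|).
$$

Algorithm 1 in Appendix A uses a mesh $r\in(0,1)$, a tolerance $\epsilon\in(0,1)$, and a maximal number $H\ge1$ of periods between revisions. It works with $m$ grid points and $M$ models. Neither number depends on $T$ once $r$ and $\epsilon$ are fixed. Put

$$
\Lambda=2+\ln\frac m\epsilon,\qquad
\gamma=2\epsilon+\sqrt{2\Lambda\Big(\epsilon+\sqrt{\tfrac{H\ln M}{2T}}\Big)},
$$

and define $z_0=6r+\gamma$ and $z_{s+1}=z_0+w(z_s)$.

**Proposition 2.** *For every $P\in\Theta$ and every initial state, Algorithm 1 with horizon $T$ satisfies*

$$
G_T\le\underbrace{\gamma}_{\text{estimation}}+\underbrace{\sqrt{v(Hz_H)}}_{\text{drift}}+\underbrace{\frac BH\sqrt{12(1+H/T)}}_{\text{revision}}.\tag{5}
$$

Each term has an economic meaning.

**Cost of estimation.** The agent must predict tomorrow's state only at the states and expectations that actually occur. She never needs to learn the economy elsewhere. This is why neither experimentation nor mixing is required.

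**Cost of drift.** Between revisions, the shadow economy and the real one receive the same expectation. Their distance is therefore governed by $w$ alone, and the strength of the feedback enters only through the number of models. This is why E-stability plays no role.

**Cost of revision.** The agent's equilibrium does not anticipate that she will abandon it. With randomly timed revisions, this omission biases her forecast by about $B/H$. When $L>1$, controlling the drift limits $H$ to order $\ln T$.

**Remark 1.** The results concern time averages, an observed state, and agents who share expectations and coins. I make no claim of computational efficiency. Theorem 3 is a worst-case statement, and it uses a state variable that evolves for long stretches without a shock of its own.

## 4 Permanent Income with No Regrets

### 4.1 The Framework

I use the consumer of Hall [11] and of [5, Section 4]. Her period payoff is $-(c_t-\bar c)^2$. With debt $b_t$ and income $i_t=i(y_t)\in[-\frac12,\frac12]$, her budget is

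$$
c_t+b_t=\beta b_{t+1}+i_t.
$$

Let $e_t$ be her forecast of $(1-\beta)\sum_{j\ge1}\beta^{j-1}i_{t+j}$. The relevant recursion is (4), and she follows the permanent income rule

$$
c_t=(1-\beta)(i_t-b_t)+\beta e_t.\tag{6}
$$

The budget gives $b_{t+1}=b_t+e_t-i_t$. Hence $c_{t+1}-c_t=\psi(y_{t+1},e_{t+1})-e_t$, and

$$
|\mathbb E_tc_{t+1}-c_t|=\Delta_t.\tag{7}
$$

The expectations gap is exactly the size of the predictable change in consumption.

### 4.2 Economies in Which Learning Is Slow

I now describe the economies of Theorem 3. In normal times income is determined by demand, and simply validates expectations. Meanwhile an imbalance compounds, and it eventually ends in a boom or a slump.

Let $I=[-\frac12,\frac12]$ and $d'=d-3$. The state space is $Y=\{0,1\}^2\times I^{d'}\times I$. Its first component encodes one of four phases, and its last component is income. The unknown is a 1-Lipschitz function $f:I^{d'}\to[0,\frac16]$. Put

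$$
\alpha=\min\{1,L-\sqrt L\},\qquad \varkappa=\frac{1-\beta}{12}.
$$

Given the expectation $e$, the economy $P_f$ moves as follows. Coordinates not mentioned are set to zero.

- **Opening.** The middle component is a fundamental $\zeta\in I^{d'}$. Next income is $e$. The next phase is quiet, with imbalance $k=(f(\zeta)-e)/2$.
- **Quiet.** The first middle coordinate is the imbalance $k$. Next income is $e$. With probability $\alpha|k|$, the next phase is a boom if $k>0$ and a slump if $k<0$. Otherwise it is quiet, and the imbalance becomes $\sqrt L\,k$, truncated to $I$.
- **Boom or slump.** Next income is $\frac12$ in a boom and $-\frac12$ in a slump. With probability $\varkappa$, the next phase is an opening with a new uniform fundamental. Otherwise the phase continues.

The economy starts in a boom. A *cycle* runs from one opening to the next.

An agent who knows $f$ can set $e=f(\zeta)$ at the first opening and keep it forever. Her gap is zero from then on. A learner misses $f(\zeta)$ slightly. If she is too pessimistic she sets off a boom, and if she is too optimistic she sets off a slump. Either way, each cycle costs her a fixed amount of error on average. Better estimates only lengthen the cycles, and they do so logarithmically.

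### 4.3 The Random Walk Hypothesis

Let $e_t^*$ be the true conditional expectation of the sum that $e_t$ forecasts. The informed optimum is (6) with $e^*_t$ in place of $e_t$. Let $r_t$ be the expected lifetime gain from switching to that rule at date $t$, starting from the debt $b_t$. As before, $R_T=\sum_{t\le T}\mathbb Er_t$.

**Theorem 4.** *In the finite-dimensional permanent income model with $L>1$, the rule of Theorem 2 gives, uniformly on $\Theta(L,K)$,*

$$
\frac1T\sum_{t\le T}\mathbb E(\mathbb E_tc_{t+1}-c_t)^2=O\Big(\frac1{(\ln T)^2}\Big),\qquad R_T=O\Big(\frac T{(\ln T)^2}\Big).
$$

*For every rule, in almost every economy of Theorem 3, both quantities are eventually bounded below by positive multiples of these rates.*

Tempered learning in [5] requires $\mathbb E_tc_{t+1}-c_t=o(t^{-1/2})$, apart from $O(\ln T)$ of the first $T$ dates. By (7), this would imply $\sum_{t\le T}\Delta_t=o(\sqrt T)$. In almost every economy of Theorem 3 it therefore fails with probability one, whatever rule is used.

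## A. Proofs of the Upper Bounds

### A.1 Proof of Proposition 2

I first approximate states and models by finite sets. I then state the algorithm and bound its three costs.

#### A.1.1 Finite Approximation

Let $A$ be a maximal subset of $Y$ whose points are at least $r$ apart, and let $m=|A|$. Let $\nu$ be the largest number of points of $A$ in an open ball of radius $2r$.

A state $y$ is *rounded* to $a\in A$ with probability $\rho_a(y)$ proportional to $(2r-|y-a|)_+$. Before normalisation these weights sum to at least $r$, and their $\ell^1$ change between $y$ and $y'$ is at most $2\nu|y-y'|$. Hence

$$
\|\rho(y)-\rho(y')\|_1\le\frac{4\nu}r|y-y'|.
$$

Write $[\mu]=\int\rho(y)\,\mu(dy)$ for the rounded version of a law $\mu$. Then

$$
W(\mu,[\mu])\le2r,\qquad \|[\mu]-[\mu']\|_1\le\frac{4\nu}rW(\mu,\mu').\tag{8}
$$

By the Arzelà–Ascoli theorem, $\Theta$ is totally bounded in the metric $\sup_{y,e}W$. Let $\Theta_0\subseteq\Theta$ be an $\epsilon r/(4\nu)$-net with $M\ge2$ members, allowing repetitions. By (8), there is $\theta^*\in\Theta_0$ with

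$$
\|[P(y,e)]-[\theta^*(y,e)]\|_1\le\epsilon\quad\text{for all }y,e.\tag{9}
$$

For a law $q$ on $A$, let $q^\circ(a)=(q(a)+\epsilon/m)/(1+\epsilon)$. Then $\|q^\circ-q\|_1\le2\epsilon$ and $0\le-\ln q^\circ(a)\le\Lambda$.

#### A.1.2 The Algorithm

Time is divided into *spells*, and the first begins at date 1. At every date the agent draws a rounded observation $\bar y_t\sim\rho(y_t)$. Let $\eta=\Lambda^{-1}\sqrt{8\ln M/(HT)}$.

**Algorithm 1: Hedge with a Shadow Economy**

1. At the first date $\tau$ of a spell, form the belief $\lambda(\theta)\propto\exp(-\eta\sum_{t<\tau}\ell_t(\theta))$ on $\Theta_0$, using the losses of step 3. Put $\hat\theta=\sum_\theta\lambda(\theta)\theta$. Choose $\phi:A\to E$ such that
$$
\phi(a)=\sum_{a'\in A}[\hat\theta(a,\phi(a))](a')\,\psi(a',\phi(a'))\quad\text{for all }a\in A.\tag{10}
$$
Set the shadow state to $a_\tau=\bar y_\tau$. Keep $\hat\theta$ and $\phi$ throughout the spell.

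2. At each date $t$ of the spell, choose $e_t=\phi(a_t)$. Put $\hat q_t=[\hat\theta(y_t,e_t)]$ and $\tilde q_t=[\hat\theta(a_t,e_t)]$. From an optimal coupling of these laws, obtain a stochastic matrix $\pi_t$ on $A$ with
$$
\hat q_t\pi_t=\tilde q_t,\qquad\sum_{a,a'}\hat q_t(a)\pi_t(a,a')|a-a'|=W(\hat q_t,\tilde q_t).
$$

3. Once $\bar y_{t+1}$ is drawn, charge each model the loss $\ell_t(\theta)=-\ln\big([\theta(y_t,e_t)]^\circ(\bar y_{t+1})\big)$. Draw $\tilde a_{t+1}\sim\pi_t(\bar y_{t+1},\cdot)$.

4. Let $s_t=t-\tau$ be the age of the spell. Independently of all other draws, begin a new spell at $t+1$ with probability
$$
h(s_t)=1-\Big(1-\frac1{H-s_t}\Big)^2.
$$
Otherwise set $a_{t+1}=\tilde a_{t+1}$.

All draws in steps 3 and 4 use the coin $\omega_{t+1}$. Since $h(H-1)=1$, no spell is longer than $H$.

The right side of (10) is a continuous self-map of the compact convex set $E^A$, so Schauder's theorem provides a solution. The solutions, as a correspondence in $\lambda$, have a closed graph and nonempty compact values. The same holds for optimal couplings as a correspondence in their marginals. Both can therefore be selected measurably.

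#### A.1.3 The Three Bounds

Write $\langle Z_t\rangle=\frac1T\sum_{t\le T}\mathbb EZ_t$. This is an expectation over histories and a uniform date, so the inequalities of Jensen and Minkowski apply to it.

Given $\mathcal F_t$, the law of $\bar y_{t+1}$ is $q_t=[P(y_t,e_t)]$. Put $\gamma_t=\|q_t-\hat q_t\|_1$.

**Lemma 1 (estimation).** $\langle\gamma_t^2\rangle^{1/2}\le\gamma$.

*Proof.* Cut the last spell at date $T$. Let spell $k$ have length $l_k$, belief $\lambda_k$, and total losses $C_k(\theta)\in[0,\Lambda l_k]$. Along every history, Hoeffding's lemma gives

$$
\ln\sum_\theta\lambda_k(\theta)\exp(-\eta C_k(\theta))\le-\eta\sum_\theta\lambda_k(\theta)C_k(\theta)+\frac{\eta^2\Lambda^2l_k^2}8.
$$

The left sides telescope, and their sum is at least $-\eta\sum_t\ell_t(\theta^*)-\ln M$. Also $\sum_kl_k^2\le HT$. By the convexity of $-\ln$,

$$
\sum_{t\le T}\big(-\ln\hat q_t^\circ(\bar y_{t+1})-\ell_t(\theta^*)\big)\le\frac{\ln M}\eta+\frac{\eta\Lambda^2HT}8=\Lambda\sqrt{\frac{HT\ln M}2}.
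$$

Let $q_t^*=[\theta^*(y_t,e_t)]$, and write KL for relative entropy. Taking expectations,

$$
\langle\mathrm{KL}(q_t\|\hat q_t^\circ)\rangle\le\langle\mathrm{KL}(q_t\|(q_t^*)^\circ)\rangle+\Lambda\sqrt{\frac{H\ln M}{2T}}.
$$

To bound the first term on the right, fix $a$ and write $p=q_t(a)$ and $p'=q_t^*(a)+\epsilon/m$. If $p\le p'$, then $p\ln(p/p')\le0$. If $p>p'$, then

$$
p\ln\frac p{p'}=p'\ln\frac p{p'}+(p-p')\ln\frac p{p'}\le(p-p')\Big(1+\ln\frac m\epsilon\Big).
$$

Summing over $a$ and using (9),

$$
\mathrm{KL}(q_t\|(q_t^*)^\circ)\le\ln(1+\epsilon)+\epsilon\Big(1+\ln\frac m\epsilon\Big)\le\epsilon\Lambda.
$$

The lemma now follows from Pinsker's inequality $\|q-q'\|_1^2\le2\,\mathrm{KL}(q\|q')$ and from $\|\hat q_t^\circ-\hat q_t\|_1\le2\epsilon$. ∎

Let $D_t=|y_t-a_t|$ and $\tilde D_{t+1}=|y_{t+1}-\tilde a_{t+1}|$.

**Lemma 2 (drift).** $\langle\tilde D_{t+1}\rangle\le Hz_H$.

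*Proof.* The distance $W$ is jointly convex, so the mixture $\hat\theta$ also has modulus $w$. By (8),

$$
W(\hat q_t,\tilde q_t)\le4r+w(D_t).
$$

The matrix $\pi_t$ is applied to a draw from $q_t$ in place of $\hat q_t$. Since $Y$ has diameter at most one, this raises the expected transport distance by at most $\gamma_t$. Rounding $y_{t+1}$ adds at most $2r$. Thus

$$
\mathbb E_t\tilde D_{t+1}\le6r+\gamma_t+w(D_t).\tag{11}
$$

Put $U_s=\langle D_t\mathbf 1\{s_t=s\}\rangle$ and $\tilde U_s=\langle\tilde D_{t+1}\mathbf 1\{s_t=s\}\rangle$. Multiply (11) by the $\mathcal F_t$-measurable indicator $\mathbf 1\{s_t=s\}$. Because $w(0)=0$, the indicator can be moved inside $w$. Lemma 1 and Jensen's inequality then give

$$
\tilde U_s\le z_0+w(U_s).
$$

If $s_{t+1}=s+1$, then $s_t=s$ and $D_{t+1}=\tilde D_{t+1}$. Since $s_1=0$, it follows that $U_{s+1}\le\tilde U_s$. Moreover, $U_0\le2r\le z_0$. By induction, $\tilde U_s\le z_{s+1}$. The sequence $(z_s)$ is nondecreasing, so summing over $s=0,\dots,H-1$ proves the lemma. ∎

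**Lemma 3 (revision).** $\langle h(s_t)^2\rangle\le12(1+H/T)/H^2$.

*Proof.* Spell lengths are i.i.d., and a spell reaches age $s$ with probability $(1-s/H)^2$. The mean length is therefore at least $H/3$. Since $h(s)\le2/(H-s)$, the expected sum of $h^2$ over a spell is at most

$$
\sum_{s=0}^{H-1}\Big(1-\frac sH\Big)^2\frac4{(H-s)^2}=\frac4H.
$$

The number $N$ of spells begun by date $T$ is a stopping time for the sequence of lengths. These $N$ spells have total length at most $T+H$, so Wald's identity gives $\mathbb EN\le3(T+H)/H$. A second use of Wald's identity gives $\sum_{t\le T}\mathbb Eh(s_t)^2\le12(T+H)/H^2$. ∎

I now combine the lemmas. With $\phi$ the solution in force at date $t$,

$$
\begin{aligned}
\Delta_t\le{}&\big\|e_t-\mathbb E_t\psi(\tilde a_{t+1},\phi(\tilde a_{t+1}))\big\|\\
&+\mathbb E_t\big\|\psi(\tilde a_{t+1},\phi(\tilde a_{t+1}))-\psi(y_{t+1},\phi(\tilde a_{t+1}))\big\|\\
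&+\mathbb E_t\big\|\psi(y_{t+1},\phi(\tilde a_{t+1}))-\psi(y_{t+1},e_{t+1})\big\|.
\end{aligned}
$$

By (10), $e_t$ is the mean of $\psi(a,\phi(a))$ under $\hat q_t\pi_t$. The conditional law of $\tilde a_{t+1}$ is $q_t\pi_t$. These laws are within $\gamma_t$ in $\ell^1$, and $E$ has diameter at most one, so the first term is at most $\gamma_t$. No regularity of $\phi$ is used here.

The second term is at most $\mathbb E_tv(\tilde D_{t+1})$. The integrand of the third vanishes unless a new spell begins, so that term is at most $Bh(s_t)$.

Since $v\le1$, Jensen's inequality and Lemma 2 give

$$
\big\langle(\mathbb E_tv(\tilde D_{t+1}))^2\big\rangle\le\langle v(\tilde D_{t+1})\rangle\le v(Hz_H).
$$

Minkowski's inequality, with Lemmas 1 and 3, yields (5). ∎

### A.2 Proofs of Theorems 1 and 2

Let epoch $j\ge0$ consist of the dates $2^j,\dots,2^{j+1}-1$. In each epoch, run Algorithm 1 afresh with horizon $2^j$, from whatever state the economy has reached. Let $g_j$ be the bound (5) for that run, truncated at one. At the last date of an epoch, use $\Delta_t\le1$. For $2^J\le T<2^{J+1}$,

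$$
G_T^2\le2^{-J}\sum_{j\le J}(2^jg_j^2+1).\tag{12}
$$

*Proof of Theorem 1.* Write $\Theta$ as an increasing union of equicontinuous families $\Theta_k$. Fix $k$, and choose $H$ so that the revision term is below $1/(2k)$ for all $T\ge H$.

For this $H$, the other two terms of (5) tend to zero as $z_0\to0$. One can make $z_0$ arbitrarily small by choosing first $r$ small, then $\epsilon$ small, and then $T$ large. Thus there are parameters and a horizon $T_k$ for which (5) is at most $1/k$ on $\Theta_k$ whenever $T\ge T_k$.

In epoch $j$, use the parameters of the largest $k\le j$ with $T_k\le2^j$, and act arbitrarily if there is none. This index tends to infinity. Hence, on each fixed family, the bounds $g_j$ apply in all but finitely many epochs and tend to zero. Now use (12), with $g_j=1$ in the remaining epochs. ∎

*Proof of Theorem 2.* Constants may depend on $d,n,L,K$ and $\psi$, and $\tilde O$ hides powers of $\ln T$. Take $w(x)=Lx$ and $v(x)=\min\{1,Cx\}$, where $C$ is a Lipschitz constant of $\psi$ in $y$. A volume comparison gives $\nu\le5^d$ and $m=O(r^{-d})$.

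I first bound the size of a $\delta$-net of $\Theta(L,K)$. Move the mass of a measure to a $\delta/8$-net of $Y$ with $k=O(\delta^{-d})$ points, and record each mass to within $\delta/(4k)$. This partitions $\mathcal P(Y)$ into $\exp(O(\delta^{-d}\ln(1/\delta)))$ cells of diameter at most $\delta/2$.

Next take a net of $Y\times E$ with mesh $\delta/(4(L+K+1))$ and $O(\delta^{-d-n})$ points. Two economies whose values lie in the same cell at each of these points are uniformly within $\delta$. The required net therefore has log-size $O(\delta^{-2d-n}\ln(1/\delta))$.

For horizon $T$, put $\kappa=2d+n+1$ and $\epsilon=r=T^{-1/(2\kappa)}$. With $\delta=r^2/(4\nu)$,

$$
\frac{\ln M}T=\tilde O(r^2),\qquad\Lambda=O(\ln T),\qquad \gamma\le z_0=\tilde O(r^{1/2}H^{1/4}).
$$

Also $z_H=z_0(1+L+\dots+L^H)$.

If $L>1$, take $H=\max\{1,\lfloor\ln T/(8\kappa\ln L)\rfloor\}$. For large $T$ this gives $L^H\le r^{-1/4}$, so $Hz_H=\tilde O(r^{1/4})$. The first two terms of (5) are then polynomially small. The third is $(1+o(1))\,8\sqrt{12}\,B\kappa\ln L/\ln T$.

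Since $\sum_{1\le j\le J}2^j/j^2\sim2^{J+1}/J^2$, inequality (12) costs an asymptotic factor of $\sqrt2$. The first claim follows from $8\sqrt{24}<40$ and $\kappa\le2(d+n)$.

If $L\le1$, take $H=\lceil r^{-1/8}\rceil$. Then $Hz_H=\tilde O(r^{7/32})$, and (5) is $O(r^{1/10})$. If $B=0$, take $H=1$, so that (5) is $\tilde O(r^{1/4})$. In both cases (12) gives $G_T=O(T^{-1/(20\kappa)})$, which proves the second claim. ∎

### A.3 Proof of Corollary 1

Let $\mathcal K$ be the set of laws on $(Y\times E)^{\{0,1,\dots\}}$ that have a deterministic starting point and satisfy (3). It is compact, because $P$ is continuous. For $\mu\in\mathcal K$, let $\mathcal D(\mu)$ be the expectation of $\sum_j2^{-j}\Delta_j$, with gaps computed under $\mu$ in the natural filtration.

Suppose $\mu^k\to\mu$ in $\mathcal K$ and $\mathcal D(\mu^k)\to0$. Let $g$ be a continuous function of the coordinates up to $j$, and let $l$ be a continuous linear functional. Passing to the limit gives

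$$
\int g\cdot l\big(e_j-\psi(y_{j+1},e_{j+1})\big)\,d\mu=0.
$$

As $E$ is separable, $\mu$ satisfies (2), so $\mu\in\mathcal R$. In particular, $\mathcal R$ is closed.

Almost surely $\mu_t\in\mathcal K$. Jensen's inequality gives $\mathcal D(\mu_t)\le\sum_j2^{-j}\mathbb E_t\Delta_{t+j}$, and so

$$
\langle\mathcal D(\mu_t)\rangle\le2G_T+2/T\to0.
$$

By compactness, $\mathcal R$ is nonempty. Compactness also gives, for each $\varepsilon>0$, a $\delta>0$ such that $\operatorname{dist}(\mu,\mathcal R)\le\varepsilon+\mathcal D(\mu)/\delta$ on $\mathcal K$. This proves the first claim.

Under uniqueness, the graph of $e^*$ is the set of starting points of $\mathcal R$. It is compact, so $e^*$ is continuous. The function $\mu\mapsto\|e_0-e^*(y_0)\|$ is therefore continuous on $\mathcal K$ and vanishes on $\mathcal R$. The second claim follows from the first. ∎

### A.4 Proof of Proposition 1

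Let $V_s=\psi(y_s,e_s)$. By (1), every feasible adapted plan satisfies

$$
u(x'_{s-1},x'_s,y_s)\le V_s(x'_{s-1})-\beta e_s(x'_s),
$$

with equality for the agent's own plan. Moreover, $|e_s(x'_s)-\mathbb E_sV_{s+1}(x'_s)|\le\Delta_s$.

Discount, take expectations and telescope. Every plan starting from $x_{t-1}$ earns at most

$$
V_t(x_{t-1})+\sum_{j\ge0}\beta^{j+1}\mathbb E_t\Delta_{t+j}.
$$

The agent's plan earns at least $V_t(x_{t-1})$ minus the same sum. Hence $r_t\le2\sum_j\beta^{j+1}\mathbb E_t\Delta_{t+j}$. Summing over $t$ and using $\sum_{t\le T}\mathbb E\Delta_{t+j}\le TG_T+j$ gives the result. ∎

## B. Proofs for the Permanent Income Model

### B.1 Proof of Theorem 3

I first check that $P_f\in\Theta(L,1)$. The transition is 1-Lipschitz in $e$. States in different phases are at distance one, which is the diameter of $Y$, so only states in the same phase need attention.

Within an opening the Lipschitz constant is at most $\frac12$. Within a boom or a slump it is zero. Two quiet states with imbalances $k$ and $k'$ can be coupled so that their next phases differ with probability at most $\alpha|k-k'|$. Their next states are then at expected distance at most $(\sqrt L+\alpha)|k-k'|\le L|k-k'|$.

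Let $N_T$ be the number of openings up to date $T$. I show that each cycle is costly, and then that cycles are frequent.

**Lemma 4.** *For every $f$ and every rule, almost surely,*

$$
\sum_{t\le T}\Delta_t\ge\frac\beta4N_T-O(\sqrt{T\ln T}).
$$

*Proof.* Let $\sigma_t$ be the sign of $f(\zeta)-e_t$ at an opening, and the sign of $k$ in a quiet phase, counting zero as positive. Let it be $1$ in a boom and $-1$ in a slump. Let $\chi_t$ indicate an opening. Then $\sigma_t$ is $\mathcal F_t$-measurable, and $\sigma_{t+1}=\sigma_t$ unless $\chi_{t+1}=1$.

Put $g_t=\frac12-\sigma_te_t\in[0,1]$. Since $0\le f\le\frac16$, at every opening $g_t\ge\frac13$.

At an opening or a quiet date, next income is $e_t$. Hence

$$
\Delta_t=\beta|e_t-\mathbb E_te_{t+1}|\ge\beta(g_t-\mathbb E_tg_{t+1}).
$$

In a boom or a slump, next income is $\sigma_t/2$. Hence

$$
\Delta_t\ge g_t-\beta\,\mathbb E_t\big[\tfrac12-\sigma_te_{t+1}\big]\ge g_t-\beta\,\mathbb E_t[(1-\chi_{t+1})g_{t+1}]-\beta\varkappa.
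$$

Let $n_t$ count the dates before $t$ that belong to the current boom or slump, with $n_t=0$ in the other phases. Put $\Phi_t=\beta^{1+n_t}g_t$. Multiplying the last inequality by $\beta^{1+n_t}\le1$, both cases give

$$
\Delta_t\ge\Phi_t-\mathbb E_t[(1-\chi_{t+1})\Phi_{t+1}]-\varkappa\beta^{2+n_t}\mathbf 1\{\text{boom or slump at }t\}.
$$

Sum over $t\le T$. Removing the operators $\mathbb E_t$ changes the sum by a martingale with increments bounded by one. By Azuma's inequality and the Borel–Cantelli lemma, this martingale is $O(\sqrt{T\ln T})$ almost surely.

The terms in $\Phi$ then telescope to at least

$$
\sum_{t\le T}\chi_t\Phi_t-1\ge\frac\beta3N_T-1.
$$

Each boom or slump subtracts at most $\varkappa\beta^2/(1-\beta)\le\beta/12$, and there are at most $N_T+1$ of them. Since $\frac13-\frac1{12}=\frac14$, the lemma follows. ∎

I now define the prior. Let $C_j(\zeta)$ be a dyadic subcube of $I^{d'}$ of side $2^{-j}$ that contains $\zeta$. Give each dyadic cube $C$ an independent coefficient $\xi_C$, uniform on $[0,1]$, and put

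$$
f(\zeta)=\sum_{j\ge1}2^{-j}\,\xi_{C_j(\zeta)}\operatorname{dist}\big(\zeta,\partial C_j(\zeta)\big).
$$

The $j$th summand vanishes on the boundaries of its cubes, is $2^{-j}$-Lipschitz, and lies in $[0,4^{-j}/2]$. Thus $f$ is 1-Lipschitz and takes values in $[0,\frac16]$.

**Lemma 5.** *For every rule, almost surely under the joint law of $f$ and the history,*

$$
\liminf_{T\to\infty}\frac{N_T\ln T}T\ge\frac{d'\ln L}{12}.
$$

*Proof.* Draw in advance the successive fundamentals $\zeta_1,\zeta_2,\dots$, the agent's coins, and the uniform variables that decide changes of phase. All are independent of the coefficients. Almost surely the fundamentals are distinct and avoid all dyadic boundaries. Let $k_n$ be the imbalance created at the $n$th opening.

Call level $j$ *fresh* for $n$ if $C_j(\zeta_n)$ contains no earlier fundamental. The history up to and including the expectation at the $n$th opening depends on $f$ only through $f(\zeta_1),\dots,f(\zeta_{n-1})$. At a fresh level it therefore does not depend on $\xi_{C_j(\zeta_n)}$.

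Condition on the advance draws and on all the other coefficients. Then $k_n$ is uniform on an interval of length

$$
2^{-j-1}\operatorname{dist}\big(\zeta_n,\partial C_j(\zeta_n)\big).\tag{13}
$$

Every sufficiently high level is fresh, so $k_n\ne0$ almost surely. A cycle with nonzero imbalance ends almost surely. By induction, all the openings occur.

For $n\ge2$, let $j_n=\lceil(3/d')\log_2n\rceil$, and let $F_n$ be the event that this level is fresh. Its complement has probability at most $n2^{-d'j_n}\le n^{-2}$. Hence $F_n$ holds for all large $n$, almost surely.

For $x>0$, the distance in (13) at level $j_n$ is below $2^{-j_n}x$ with probability at most $2d'x$. Otherwise the interval has length at least $4^{-j_n}x/2$. Therefore

$$
\Pr\big(F_n\text{ and }|k_n|<4^{-j_n}x^2\big)\le(2d'+4)x.
$$

The variables $\mathbf 1_{F_n}\ln^+(4^{-j_n}/|k_n|)$ thus have uniformly exponential tails.

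The $n$th cycle has one opening, and at most $1+2\ln(1/|k_n|)/\ln L$ quiet dates with $|k|<\frac12$. Its number of other quiet dates is dominated by a geometric variable with parameter $\alpha/2$. Its boom or slump has geometric length with parameter $\varkappa$. Since $j_n\ln4\le(6/d')\ln n+\ln4$, on $F_n$ the cycle has length at most

$$
\frac{12\ln n}{d'\ln L}+Z_n,\qquad\text{where }Z_n\ge0\text{ and }\sup_n\mathbb EZ_n^2<\infty.
$$

Let $S_N=\sum_{2\le n\le N}Z_n$. Then $\mathbb ES_N^2=O(N^2)$, so $\sum_j\big(S_{2^j}/(j2^j)\big)^2$ has finite expectation. As $S_N$ is nondecreasing, $S_N=o(N\ln N)$ almost surely.

The first $N$ cycles therefore end by date $(1+o(1))\,12N\ln N/(d'\ln L)$. Apply this with $N=N_T$. Date $T$ lies in cycle $N_T$, and $\ln N_T\le\ln T$, so the lemma follows. ∎

By Fubini's theorem, for almost every $f$ the conclusion of Lemma 5 holds almost surely in $P_f$. Together with Lemma 4 and $d'\ge d/4$, it gives

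$$
\liminf_{T\to\infty}\frac{\ln T}T\sum_{t\le T}\Delta_t\ge\frac{\beta d'\ln L}{48}\ge\frac{\beta d\ln L}{200}.
$$

The bound on $G_T$ follows from $G_T\ge\frac1T\sum_{t\le T}\mathbb E\Delta_t$ and Fatou's lemma. ∎

### B.2 Proof of Theorem 4

The claims about consumption follow from (7) and Theorems 2 and 3. For regret, it suffices to prove

$$
\frac\beta2\,TG_T^2\le R_T\le\frac\beta{(1-\beta)^3}\,TG_T^2+O(1).\tag{14}
$$

Define

$$
\delta_t=e_t-e_t^*,\qquad m_t=(1-\beta)(i_t-b_t)+\beta e_t^*-\bar c,\qquad \iota_{t+1}=\psi(y_{t+1},e^*_{t+1})-e_t^*.
$$

The innovation $\iota_{t+1}$ has conditional mean zero, and it does not depend on the individual consumer's choices. By (6) and the budget,

$$
c_t-\bar c=m_t+\beta\delta_t,\qquad m_{t+1}=m_t-(1-\beta)\delta_t+\iota_{t+1}.
$$

Expanding the squares gives

$$
(c_t-\bar c)^2=\frac{m_t^2-\beta\,\mathbb E_tm_{t+1}^2}{1-\beta}+\frac\beta{1-\beta}\mathbb E_t\iota_{t+1}^2+\beta\delta_t^2.
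$$

Since $m_t$ has bounded increments, the discounted sum of the first term telescopes to $m_t^2/(1-\beta)$. The same identity holds for the informed consumer, with the same initial $m_t$ and with $\delta\equiv0$. Subtracting,

$$
r_t=\sum_{j\ge0}\beta^{j+1}\mathbb E_t\delta_{t+j}^2.\tag{15}
$$

Next, $e_t-\mathbb E_t\psi(y_{t+1},e_{t+1})=\delta_t-\beta\mathbb E_t\delta_{t+1}$. It follows that

$$
\Delta_t^2\le2\delta_t^2+2\beta^2\mathbb E_t\delta_{t+1}^2\le\frac2\beta r_t,
$$

which is the lower bound in (14).

Solving the same relation forward gives $|\delta_t|\le\sum_j\beta^j\mathbb E_t\Delta_{t+j}$. By Jensen's inequality,

$$
\delta_t^2\le\frac1{1-\beta}\sum_{j\ge0}\beta^j\mathbb E_t\Delta_{t+j}^2.
$$

Substitute this into (15) and sum over $t$, using $\sum_{t\le T}\mathbb E\Delta_{t+j}^2\le TG_T^2+j$. This gives the upper bound in (14). ∎
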